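# On the Best Cell Shape for a Branch-and-Bound Algorithm with Fixed Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound is applied to a positive definite quadratic on $\mathbb R^n$ with eigenvalues $\lambda_i$ and known optimal value. The lower bound on a cell of radius $r$ falls short by $Qr^2$. The cells may have any convex shape, but the tree of cells is chosen without knowing where the minimizer is. Put $d_i=(Q/\lambda_i)^{1/2}$. For small tolerance $\varepsilon$, and up to a factor $n\log(nQ/\varepsilon)$, the best tree generates $\exp\Theta(\Lambda)$ cells, where
$$\Lambda=\sum_i\log(1+d_i)+\Big(\sum_i\min(1,d_i)^{2/3}\Big)^{3/4}.$$
The lower bound holds for most positions of the minimizer, and a random tree attains it in expectation. If the cells need not be convex, the second term disappears, up to polynomial factors. The main tool is a new isoperimetric inequality for neighborhoods of polytopes with few facets. Weber problems with power costs are treated as an example.

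## 1. Introduction

Consider the problem
$$\min_{x\in S}f(x),$$
where $S\subset\mathbb R^n$ is a simple region with the minimizer in its interior. A branch-and-bound algorithm divides $S$ into cells, bounds $f$ from below on each, and divides again those it cannot discard. The cells are normally rectangles or simplices (Horst [10]).

Edahl [7] counted the rectangles that remain active near the minimizer of a quadratic with matrix $M$. If the bound on a cell of radius $r$ errs by at most $Qr^2$, this number stays bounded as the cells shrink, but his estimate grows exponentially with $n$. Du and Kearfott [6] studied the same effect as the cluster problem. Wechsung, Schaber and Barton [14] showed that a small prefactor removes it. In the present notation their condition is $Q\le\lambda_{\min}(M)/n$, and their count puts the minimizer at the center of a box. Kannan and Barton [11] extended this analysis to constrained problems.

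These analyses all use boxes. Edahl's error term, however, involves only the radius, so it makes sense for any shape of cell. This raises a question: **if the tree of cells is fixed in advance, as his is, how small can the work be made by choosing the shapes of the cells?**

The closest earlier results concern sparse partitions, or consistent hashing. They count the cells of one partition that meet a ball whose radius is $\sqrt q$ times the cell radius. For unrestricted cells the optimum is $\exp\Theta(n\sqrt q)$, up to polynomial factors (Filtser [8], Czumaj et al. [5]). A randomly shifted grid of cubes gives $\exp O(nq^{1/3})$, again up to polynomial factors [1, 9]. That count does not charge for the complexity of a cell. A branch-and-bound tree with convex cells does, since each facet of a cell must be paid for by a cell generated earlier. Ball, Böröczky and Naor [3] determined, up to constants, how small the surface area of a polytope of given volume and number of facets can be. Here a bound on whole neighborhoods is needed, and it must hold for subsets of the polytope as well.

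The answer is the exponent $\Lambda$ of the abstract, for every $M$ and $Q$. When $M=\lambda I$ and $q=Q/\lambda\le1$, it has order
$$n\sqrt q+(n^3q)^{1/4}.$$
At $q=1/n$, where a centered box has no cluster, the best fixed tree of convex cells generates $\exp\Theta(\sqrt n)$ cells. Rectangles and simplices need $\exp\Omega(n^{2/3}/\log^{1/3}n)$.

Section 2 describes the algorithm. Section 3 proves the lower and upper bounds, and Section 4 applies them to Edahl's quadratic sub-functions for location problems. Supporting lemmas are in the Appendix.

## 2. Branch-and-Bound Algorithm

Throughout, $n\ge2$, $S=[-2,2]^n$, and the minimizer $v$ lies in $S_0=[-1,1]^n$. The Euclidean unit ball is $B$. The orthogonal projection of a set $A$ on a subspace $E$ is $A|E$, and its volume is taken in $E$.

### 2.1. Partitioning and Branching

**Definition 1:** A *cell* is a compact set with nonempty interior. Its *radius* $r(R)$ is that of the smallest ball containing it. A *scheme* is a rooted tree of cells with root $S$ such that

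(a) each cell is the union of its finitely many children, any two of which overlap in zero volume;

(b) the radii tend to zero along every infinite branch.

A scheme is *convex* if all its cells are convex.

A scheme may be designed with knowledge of $M$, $Q$ and the tolerance, but it does not depend on $v$. Repeated halving of rectangles is one example. By König's lemma, only finitely many cells of a scheme have radius above any given positive number.

### 2.2. Lower-Bounding Functions

**Definition 2:** For positive definite $M$ and $Q>0$, let
$$f_v(x)=(x-v)^tM(x-v),\qquad F(R)=\min_{x\in R}f_v(x)-Q\,r(R)^2 .$$

This is the limiting case of Edahl's $r^2$ lower-bounding functions with constant $Q$.

**Definition 3:** Let $D=(QM^{-1})^{1/2}$ have eigenvalues $d_1\ge\dots\ge d_n$. Put
$$\Delta=\log\det(I+D),\qquad \sigma=\sum_i\min(1,d_i)^{2/3},\qquad \Lambda=\Delta+\sigma^{3/4}.$$

### 2.3. Algorithm

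As is usual in cluster analyses, the optimal value $0$ is taken as known.

**ALGORITHM:** (A scheme and $\varepsilon>0$ are given.)

**Step 1** Generate $S$ and place it on a list.

**Step 2** If the list is empty, stop. Otherwise remove a cell $R$ from it.

**Step 3** If $F(R)<-\varepsilon$, divide $R$: generate its children and add them to the list. Go to Step 2.

Let $T(v,\varepsilon)$ be the number of cells generated. This is the measure of work; the cost of evaluating a bound is not counted. The test in Step 3 says that
$$|D^{-1}(x-v)|^2<r(R)^2-\varepsilon/Q\quad\text{for some }x\in R. \tag{1}$$
If (1) holds for $R$, it holds for every ancestor of $R$. Hence the cells divided are exactly those satisfying (1).

Lowering $F$ can only increase $T$. So the lower bounds below hold for every bounding function that is at most $F$, and the upper bounds for every one that is at least $F$.

## 3. Convergence Rate

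The lower bound rests on the following inequality. It says that a polytope with few facets, and any substantial subset of it, has a large Euclidean neighborhood.

**Lemma 4:** Let $P\subset\mathbb R^n$ be a polytope with nonempty interior and at most $N$ facets, contained in the ellipsoid $\{\sum\beta_i^2x_i^2\le1\}$, where $0<\beta_i\le1$. Put $\sigma=\sum\beta_i^{2/3}$ and $L=\log4N$. Then for every nonempty compact $A\subseteq P$,
$$\operatorname{vol}(A+\tfrac13B)\ \ge\ \frac{\operatorname{vol}(A)^2}{\operatorname{vol}(P)}\exp\Big(\frac{\sigma}{64L^{1/3}}-1\Big).$$

**Proof:** Let $k=\lfloor\sigma/(64L^{1/3})\rfloor$, so that $k\le\sigma/2\le n/2$. The claim is trivial if $k=0$. Otherwise let $E_0=\mathbb R^n$, and let $E_{j+1}$ be the orthogonal complement in $E_j$ of a uniformly random unit vector of $E_j$. Write $P_j=P|E_j$, and fix $j<k$.

The preimage in $P$ of a facet of $P_j$ is a proper face of codimension at most $j+1$. Such a face is an intersection of at most $j+1$ facets of $P$. Thus $P_j$ has at most $N^k$ facets.

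Also, $P_j$ lies in the projection of the ellipsoid. Order the $\beta_i$ decreasingly. By Cauchy's interlacing theorem, the $i$-th smallest semi-axis of the projected ellipsoid is at most $1/\beta_{i+j}$. Its parameter $\sigma$ is therefore at least $\sigma-j\ge\sigma/2$. Lemma 10 gives
$$\operatorname{area}(\partial P_j)\ge s\operatorname{vol}(P_j),\qquad s=\frac{\sigma^{3/2}}{15\sqrt{kL}}.$$

With the constants $\gamma_d$ of Lemma 8, Cauchy's surface area formula reads
$$\gamma_{n-j}\,\mathbb E[\operatorname{vol}(P_{j+1})\mid E_j]=\operatorname{area}(\partial P_j).$$
Hence $\gamma_n\cdots\gamma_{n-k+1}\,\mathbb E\operatorname{vol}(P_k)\ge s^k\operatorname{vol}(P)$. Lemmas 8 and 9, with $\rho=1/3$, now give
$$\operatorname{vol}(A+\tfrac13B)\ge\frac{\operatorname{vol}(A)^2}{\operatorname{vol}(P)}\cdot\frac{(s/12)^k}{k!}.$$
Finally, $k!\le k^k$ and
$$\frac{s}{12k}=\frac{\sigma^{3/2}}{180\,k^{3/2}\sqrt L}\ge\frac{512}{180}>e.$$
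Q.E.D.

The next theorem bounds the work of every scheme from below.

**Theorem 5:** Let $\varepsilon\le Q/(2n^2(2+d_1)^2)$. For a given scheme, let $\theta(t)$ be the fraction by volume of those $v\in S_0$ for which $T(v,\varepsilon)\le t$.

(a) For every scheme, $\theta(e^{\Delta/6})\le3e^{-\Delta/12}$.

(b) For every convex scheme, $\theta(e^{\Lambda/256})\le5e^{-\Lambda/512}$.

(c) If every cell other than $S$ is a polytope with at most $N$ facets, then $\theta(e^{w/128})\le5e^{-w/256}$, where $w=\sigma/(\log4N)^{1/3}$.

**Proof:** Put $r_0=(2\varepsilon/Q)^{1/2}$ and $\mathcal E=\frac13r_0DB$. Let $\mathcal P$ consist of the cells of radius less than $r_0$ whose parent has radius at least $r_0$. These cells form a finite partition of $S$. If $R\in\mathcal P$ meets $v+2\mathcal E$, then its parent satisfies (1), because $\frac49r_0^2<\frac12r_0^2$. So such an $R$ is generated.

Fix $t$ and let $A=\{v\in S_0:T(v,\varepsilon)\le t\}$. This set is compact, since (1) is an open condition on $v$ and only finitely many cells can satisfy it. In what follows, $R$ ranges over the cells of $\mathcal P$ that meet $A$, and $A_R=A\cap R$. The bound on $\varepsilon$ gives $r_0(2+d_1)\le1/n$. Therefore
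$$R+\mathcal E\subseteq(1+1/n)S_0\subset\operatorname{int}S,$$
and the middle set has volume at most $e2^n$.

No point $y$ lies in more than $t$ of the sets $A_R+\mathcal E$. Indeed, if $y$ lies in one of them, choose $v\in A$ with $y\in v+\mathcal E$. Every $R$ with $y\in A_R+\mathcal E$ then meets $v+2\mathcal E$, and so is generated for this $v$. Consequently
$$\sum_R\operatorname{vol}(A_R+\mathcal E)\le te2^n,\qquad\sum_R\operatorname{vol}(R)\le e2^n.$$

Suppose that a number $G$ satisfies
$$\operatorname{vol}(A_R+\mathcal E)\ge G\operatorname{vol}(A_R)^2/\operatorname{vol}(R)\quad\text{for all }R. \tag{2}$$
Since $\sum_R\operatorname{vol}(A_R)=2^n\theta(t)$, the Cauchy–Schwarz inequality gives
$$\theta(t)^2\le e^2t/G. \tag{3}$$
It remains to find $G$ in each case. Let $y_R$ be the center of the smallest ball containing $R$.

(a) The map $x\mapsto x+\frac13D(x-y_R)$ sends $A_R$ into $A_R+\mathcal E$. So (2) holds with $G=\det(I+D/3)\ge e^{\Delta/3}$, and (3) gives the claim.

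(c) The map $x\mapsto(r_0D)^{-1}(x-y_R)$ sends $R$ into $D^{-1}B$, and its linear part sends $\mathcal E$ to $\frac13B$. Apply Lemma 4 in an eigenbasis of $D$, with $\beta_i=\min(1,d_i)$. This gives (2) with $G=e^{w/64-1}$, and (3) gives the claim.

(b) Any two children of a cell are separated by a hyperplane. So if a cell has $b$ children, each child is contained in the intersection of the parent with $b-1$ half-spaces. Equality holds: an interior point of that intersection lies in no other child, and so lies in this one.

Thus $R$ is the intersection of $S$ with fewer half-spaces than the total number of children of its ancestors. All these children are generated when $v\in A_R$, so there are at most $t$ of them. As $R\subset\operatorname{int}S$, it is a polytope with at most $t$ facets.

Let $W=\sigma^{3/4}$ and $t=e^{W/128}$. If $W\ge2$, then $\log4t\le W$, so $\sigma/(\log4t)^{1/3}\ge W$. Arguing as in (c) gives $G=e^{W/64-1}$, and hence
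$$\theta(e^{W/128})\le5e^{-W/256}.$$
This is trivially true for $W<2$ as well. One of $W$ and $\Delta$ is at least $\Lambda/2$, so (b) follows from this inequality or from (a). Q.E.D.

The matching schemes use products of nearly round tiles of moderate dimension. Products of this kind appear in the hashing method of Andoni and Indyk [2], and as the extremal polytopes of [3]. Here the dimension of the tiles is balanced against the cost of branching, and their scales are fitted to the spectrum of $M$.

**Theorem 6:** There is an absolute constant $C$ with the following property. For every $M$ and $Q$ there are random schemes, not depending on $v$ or $\varepsilon$, such that for all $v\in S_0$ and $\varepsilon\le Q$:

(a) the first is convex and has $\ \mathbb E\,T(v,\varepsilon)\le Cn\log(nQ/\varepsilon)\,e^{C\Lambda}$;

(b) the second has $\ \mathbb E\,T(v,\varepsilon)\le Cn^C\log(nQ/\varepsilon)\,e^{C\Delta}$.

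**Proof:** Work in an eigenbasis of $M$, and let $m$ be a positive integer to be chosen.

*Blocks.* Each index with $d_i>1$ forms a *large block* $b$ by itself, with $m_b=1$, $\delta_b=d_i$ and $s_b=1$.

Round every other $d_i$ up to the nearest of $1,\frac12,\dots,2^{-g}$, where $g=\lceil2\log_2n\rceil$. The rounded value is at most $\max(2d_i,n^{-2})$. Cut each class of indices with the same rounded value into *small blocks* of size $m$, with at most one shorter block left over. For a small block $b$ of size $m_b$ and rounded value $\delta_b$, put
$$x_b=m_b\delta_b,\qquad s_b=\max(x_b^{1/3},x_b^{1/2}),\qquad a_b=x_b/s_b .$$
For every block, $s_b\ge1/(2n)$ and $s_b^2\le m_b$.

*The scheme.* Let $\ell_h=4n^{3/2}2^{-h}$. In round $h=1,2,\dots$, take one step for each block $b$. For that step, draw an independent copy of the random tiling of Lemma 11 in the coordinates of $b$, and scale it by $s_b\ell_h$. The children of a current cell are its positive-volume intersections with the cylinders over the tiles. This defines a convex scheme.

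Note that $s_b\ell_0\ge r(S)$. So throughout round $h$, the projection of any current cell on any block $b$ has radius at most $2s_b\ell_h$. It follows that
$$r(R)^2\le4\ell_h^2\sum_bs_b^2\le4n\ell_h^2 .$$
By Lemma 11, a step on block $b$ gives each cell at most $7^{m_b}$ children. By (1), no cell is divided after round $H=O(\log(nQ/\varepsilon))$.

*The count.* Call a positive-volume intersection of one tile from each of the first $h$ tilings of block $b$ a *piece*. Let $Z_h$ be the number of products $\prod_bP_b$ of pieces such that
$$\sum_b\frac{\operatorname{dist}(v_b,P_b)^2}{\delta_b^2\ell_h^2}<4\sum_bs_b^2 .$$
A cell divided in round $h$ contains a point satisfying (1). That point lies in one of the cell's descendants at the end of the round, and the product of pieces defining this descendant is counted by $Z_h$. So at most $Z_h$ cells are divided at each step of the round.

Let $N_b(t)$ be the number of pieces within distance $t$ of $v_b$. Bounding the indicator of the last inequality by an exponential, and using independence,
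$$\begin{aligned}\mathbb EZ_h&\le\prod_be^{4s_b^2}\;\mathbb E\sum_{P_b}\exp\Big(-\frac{\operatorname{dist}(v_b,P_b)^2}{\delta_b^2\ell_h^2}\Big)\\&=\prod_be^{4s_b^2}\int_0^\infty\mathbb EN_b(\delta_b\ell_h\tau)\,2\tau e^{-\tau^2}d\tau .\end{aligned}$$

For a small block, Lemma 11 gives
$$\mathbb EN_b(t)\le\prod_{j\le h}\Big(1+\frac{2t}{s_b\ell_j}\Big)^{m_b}\le\exp\frac{4m_bt}{s_b\ell_h}.$$
Integration by parts bounds the integral by $1+4\sqrt\pi\,a_be^{4a_b^2}\le e^{8a_b+4a_b^2}$. The logarithm of the block's factor is then at most
$$4s_b^2+8a_b+4a_b^2\le16(x_b+x_b^{2/3}).$$

For a large block the pieces are intervals, and the cut points of the $j$-th tiling have density at most $1/\ell_j$. Thus $\mathbb EN_b(t)\le1+4t/\ell_h$. The block's factor is at most $e^4(1+4d_i)\le(1+d_i)^9$.

The small blocks satisfy $\sum x_b\le3\Delta+1$. Altogether,
$$\log\mathbb EZ_h\le57\Delta+16+16\sum_{b\text{ small}}x_b^{2/3}. \tag{4}$$

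(a) Take $m=\lceil\sigma^{3/4}\rceil$. The blocks of size $m$ contribute at most $m^{-1/3}(2\sigma+1)$ to the sum in (4). The shorter blocks contribute at most $m^{2/3}\sum_{j\ge0}2^{-2j/3}\le3m^{2/3}$. So the right side of (4) is $O(1+\Lambda)$. The claim follows from $T\le1+n7^m\sum_{h\le H}Z_h$.

(b) Take $m=n$. There are then at most $g+1$ small blocks. Since $x^{2/3}\le1+x$, the right side of (4) is $O(\Delta+\log n)$.

Replace each division on block $b$ by a binary tree of depth at most $3m_b$, whose inner cells are unions of the original children. These cells obey the same bound on the radius, so at most $Z_h$ of them are divided at each depth. Hence $T\le1+6n\sum_{h\le H}Z_h$. Q.E.D.

For each $\varepsilon$, Fubini's theorem gives deterministic schemes that meet these bounds on average over $v\in S_0$.

For $M=\lambda I$ and $q=Q/\lambda\le1$, the two theorems give the following table. The exponents are up to constant factors, and the work is up to polynomial factors in $n$ and the factor $\log(Q/\varepsilon)$.

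| Cells | Exponent of the work | Polynomial work |
|---|---|---|
| arbitrary | $n\sqrt q$ | iff $q=O(n^{-2}\log^2n)$ |
| convex | $n\sqrt q+(n^3q)^{1/4}$ | iff $q=O(n^{-3}\log^4n)$ |
| rectangles or simplices | at least $n(q/\log n)^{1/3}$ | only if $q=O(n^{-3}\log^4n)$ |

## 4. Location Example

Definition 2 assumes that the full error $Qr^2$ is incurred at every point of a cell. Up to constants, this is what happens with one of Edahl's own bounds. Consider the Weber objective
$$g(x)=\sum_jw_j|x-z_j|^c,\qquad w_j>0,\quad0<c<2.$$
Let $R$ be a cell with radius $r$ and center $y$. Edahl [7, Section 4.2] replaces the $j$-th cost $d^c$ by the function $a_j+b_jd^2$ that agrees with it at two distances $l_j$ and $u_j$. The lower bound is the minimum over $R$ of the resulting quadratic. One of the two choices he offers is
$$l_j=|y-z_j|-r,\qquad u_j=|y-z_j|+r,$$
and that choice is used here.

Suppose that $0$ is a stationary point of $g$ and is not one of the $z_j$. Put
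$$n_j=\frac{z_j}{|z_j|},\qquad\omega_j=\frac c2w_j|z_j|^{c-2},\qquad\Omega=\sum_j\omega_j,\qquad U=\frac1\Omega\sum_j\omega_jn_jn_j^t .$$
The matrix $U$ has trace one and measures how the demand is spread over directions. For equal weights at the points $\pm e_1,\dots,\pm e_n$ it is $I/n$.

**Theorem 7:** Suppose that the eigenvalues of $U$ are at most $1/4$, and let $\eta>0$ be sufficiently small. Apply the algorithm, with Edahl's bound, to the objectives $g(x-v)-g(0)$ on $\eta S$, where $v\in\eta S_0$. Then for all sufficiently small $\varepsilon$, the conclusions of Theorems 5(b) and 6(a) hold with $\Lambda$ replaced by absolute constant multiples of
$$n\sqrt{2-c}+\big(n^3(2-c)\big)^{1/4},$$
and with the logarithmic factor in 6(a) replaced by $\log(n\Omega/\varepsilon)$.

**Proof:** Half the Hessian of $g$ at $0$ is $\Omega(I-(2-c)U)$, which lies between $\Omega I/2$ and $\Omega I$. So for small $\eta$,
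$$\tfrac13\Omega|x-v|^2\le g(x-v)-g(0)\le2\Omega|x-v|^2 .$$

Let $x\in R$, and let $d=|x-v-z_j|$ be its distance from the translated demand point. The $j$-th sub-function interpolates $t^{c/2}$ linearly in $t=d^2$. For some $\xi\in[l_j,u_j]$, its weighted error is therefore
$$w_j\frac{c(2-c)}8\,\xi^{c-4}(d^2-l_j^2)(u_j^2-d^2).$$
Here $\xi$, $d$, $l_j$ and $u_j$ are all $|z_j|+O(\eta)$, and
$$(d-l_j)(u_j-d)=r^2-\langle x-y,n_j\rangle^2+O(\eta r^2).$$
The implied constants depend only on $g$. Summing over $j$, the total error at $x$ is
$$(2-c)\,\Omega\,\big(r^2-(x-y)^tU(x-y)\big)+O(\eta r^2).$$
For small $\eta$ this lies between $\frac12(2-c)\Omega r^2$ and $2(2-c)\Omega r^2$, whatever the shape of $R$.

Edahl's bound thus lies between two functions of the form in Definition 2, one with $D^2=6(2-c)I$ and one with $D^2=\frac14(2-c)I$. For both, $\Lambda$ has the stated order. Rescale by $\eta$ and apply the comparison at the end of Section 2.3. Q.E.D.

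For the classical cost $c=1$, in particular, no fixed convex scheme avoids exponential growth in $n$ with this bound.

## 5. Conclusion

For a fixed tree of convex cells, the work is governed by two functions of the spectrum of $QM^{-1}$. The first, $\Delta$, comes from volume alone. The second, $\sigma^{3/4}$, is the price of convexity: a round cell needs many facets, and each facet costs a branch.

The lower bounds do require the tree to be independent of the minimizer. Suppose instead that a cube may be centered at $v$, and that $Q\le\lambda_{\min}(M)/(4n)$. Cutting off $2n$ slabs halves the cube, and each slab is discarded at once. At $M=\lambda I$ and $Q=\lambda/(4n)$, knowing where to branch therefore reduces $\exp\Theta(\sqrt n)$ cells to $O(n)$ per halving.

## I. Lemmas

For a uniformly random unit vector $u\in\mathbb R^d$, put $\gamma_d=2/\mathbb E|u_1|$.

**Lemma 8:** Let $A\subset\mathbb R^n$ be nonempty and compact. Let $1\le k<n$, and let $E$ be a uniformly random subspace of codimension $k$. Then for $\rho>0$,
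$$\operatorname{vol}(A+\rho B)\ge\gamma_n\cdots\gamma_{n-k+1}\,\frac{\rho^k}{k!}\;\mathbb E\operatorname{vol}(A|E).$$

**Proof:** The function $\varphi=(\rho-\operatorname{dist}(\cdot,A))_+$ is 1-Lipschitz and vanishes outside $A+\rho B$. Hence
$$\operatorname{vol}(A+\rho B)\ge\int|\nabla\varphi|=\frac{\gamma_n}2\,\mathbb E\int|\partial_u\varphi|.$$
For $y\in u^\perp$, the variation of $\varphi$ on the line $y+\mathbb Ru$ is at least $2(\rho-\operatorname{dist}(y,A|u^\perp))_+$. Integrating over $y$ gives
$$\operatorname{vol}(A+\rho B)\ge\gamma_n\,\mathbb E\int_0^\rho\operatorname{vol}\big((A|u^\perp)+tB\big)\,dt,$$
where the last ball is that of $u^\perp$. The lemma follows by induction on $k$. Q.E.D.

**Lemma 9:** Let $P\subset\mathbb R^n$ be a convex body, $A\subseteq P$ a compact set, and $E$ a subspace of codimension $k$, where $1\le k<n$. Then
$$\operatorname{vol}(A|E)\ge4^{-k}\Big(\frac{\operatorname{vol}A}{\operatorname{vol}P}\Big)^2\operatorname{vol}(P|E).$$

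**Proof:** By Brunn's theorem, $\psi(y)=\operatorname{vol}_k(P\cap(y+E^\perp))^{1/k}$ is concave on $P|E$, which has dimension $d=n-k$. Berwald's inequality [4] states that, for a nonnegative concave function $\psi$ on a $d$-dimensional convex body,
$$\Big[\tbinom{d+p}{d}\operatorname{avg}\psi^p\Big]^{1/p}$$
is nonincreasing in $p>0$. Compare $p=k$ with $p=2k$. Since $\binom{d+k}d^2\big/\binom{d+2k}d\le\binom{2k}k\le4^k$ and $\int\psi^k=\operatorname{vol}P$, this gives
$$\int\psi^{2k}\le4^k\operatorname{vol}(P)^2/\operatorname{vol}(P|E).$$
On the other hand,
$$\operatorname{vol}(A)^2\le\Big(\int_{A|E}\psi^k\Big)^2\le\operatorname{vol}(A|E)\int\psi^{2k}.$$
Q.E.D.

When the $\beta_i$ are equal, the next lemma follows from [3]. The proof for unequal $\beta_i$ adapts Gromov's proof of the isoperimetric inequality [13], which uses Knothe's map [12].

**Lemma 10:** Let $P\subset\mathbb R^d$ be a polytope with nonempty interior and at most $N$ facets, contained in $\{\sum\beta_i^2x_i^2\le1\}$. Then
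$$\frac{\operatorname{area}(\partial P)}{\operatorname{vol}(P)}\ge\frac{\big(\sum\beta_i^{2/3}\big)^{3/2}}{5\sqrt{\log4N}}.$$

**Proof:** Put $\tau=\sqrt{2\log4N}$. Let $K$ be the set of $y$ such that $|\langle y,u\rangle|\le\tau$ for every unit facet normal $u$ of $P$. This is a convex body whose standard Gaussian measure is at least $1-2Ne^{-\tau^2/2}=\frac12$. Let $X$ be uniform on $P$, and let $Y$ be a standard Gaussian vector conditioned to lie in $K$.

Knothe's map $\Phi:\operatorname{int}P\to K$ carries $X$ to $Y$ by matching conditional distribution functions one coordinate at a time. It is continuous. Its component $\Phi_i$ is continuously differentiable in $x_i$, with
$$\partial_i\Phi_i(x)=p_i(x)/q_i(\Phi(x))>0.$$
Here $p_i$ and $q_i$ are the conditional densities of the $i$-th coordinates of $X$ and $Y$, given the preceding coordinates.

Let $P'\subset\operatorname{int}P$ be a homothetic copy of $P$. Integration along the chords in each coordinate direction gives
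$$\int_{P'}\sum_i\partial_i\Phi_i=\int_{\partial P'}\langle\Phi,u\rangle\le\tau\operatorname{area}(\partial P).$$
Let $P'$ increase to $P$, and apply Jensen's inequality. With $h$ denoting differential entropy,
$$\tau\,\frac{\operatorname{area}(\partial P)}{\operatorname{vol}(P)}\ge\sum_i\exp\big(h(Y_i\mid Y_{<i})-h(X_i\mid X_{<i})\big).$$

If $\nu_i^2=\mathbb EX_i^2$, then $h(X_i\mid X_{<i})\le\log(\sqrt{2\pi e}\,\nu_i)$. The relative entropy of $Y$ with respect to the standard Gaussian is at most $\log2$. By the chain rule, it is the sum of the nonnegative terms
$$\tfrac12\log2\pi+\tfrac12\mathbb EY_i^2-h(Y_i\mid Y_{<i}).$$
Hence $h(Y_i\mid Y_{<i})\ge\log(\sqrt{2\pi}/2)$ for each $i$, and the $i$-th exponential above is at least $1/(2\sqrt e\,\nu_i)$.

Finally, $\sum\beta_i^2\nu_i^2\le1$, so Hölder's inequality gives $\sum\beta_i^{2/3}\le(\sum1/\nu_i)^{2/3}$. The lemma follows because $2\sqrt{2e}<5$. Q.E.D.

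**Lemma 11:** For every $d\ge1$ there is a random tiling of $\mathbb R^d$ by convex polytopes, with shift-invariant distribution, such that

(a) each tile lies between concentric balls of radii $\frac12$ and $1$;

(b) a ball of radius $2$ meets at most $7^d$ tiles;

(c) a fixed ball of radius $t$ meets at most $(1+2t)^d$ tiles in expectation.

**Proof:** Choose a maximal $4\mathbb Z^d$-periodic set whose points are at mutual distance at least $1$. Take its Voronoi tiling, and shift it by a vector uniform in $[0,4]^d$. Separation and maximality give (a).

For (b), the inner balls of the tiles in question have disjoint interiors and lie in a ball of radius $7/2$.

For (c), part (a) shows that $V+tB$ lies in a copy of the tile $V$ dilated by $1+2t$. The expectation is therefore
$$4^{-d}\sum_V\operatorname{vol}(V+tB)\le(1+2t)^d,$$
where the sum is over one period. Q.E.D.
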